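\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\pmb x}
\newcommand{\y}{\pmb y}
\newcommand{\bv}{\pmb v}
\newcommand{\be}{\pmb e}
\newcommand{\bg}{\pmb g}
\newcommand{\bp}{\pmb p}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}_r}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\ph}{\mathrm{e}^{\jmath\theta}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Globally Convergent Successive Projection for Solving\\ Square Systems of Complex Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive projection (SP) converges from every starting point when the constraint sets are convex. For general nonlinear equations, its known guarantees are local. We show that over the complex numbers one additional move makes it global: a step along the tangent hyperplanes, multiplied by a complex phase. For \emph{every} system of $n-1$ homogeneous polynomials in $n$ complex variables, $k$ iterations give a unit vector whose distances to the zero sets have quartic mean at most $22k^{-1/4}$. For $n$ entire equations in $n$ unknowns, possibly transcendental, accuracy $\epsilon$ is reached in $\mathcal{O}((R/\epsilon)^4)$ expected iterations, unless the iterate leaves a prescribed ball of radius $R$. Leaving is unlikely if the residual just outside the ball is at least twice that at its center. These bounds do not depend on the degrees, the coefficients, the Jacobian matrix or the dimension. They follow from a fourth-order inequality for the distance to an arbitrary complex hypersurface, which takes the place of non-expansiveness. Over the reals, or with one more complex equation, every method needs exponentially many projections in the worst case.
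\end{abstract}

\section{Introduction}

Systems of nonlinear equations arise throughout scientific computing, and the usual solvers for large systems require a good initial guess. Projection methods are attractive because they treat the equations separately and see only their solution sets. Zeng and Ye \cite{ZY} studied successive projection (SP) as a general alternative to Newton's method. They analyzed seven projection rules near a solution where the Jacobian matrix has full column rank, and obtained local linear rates in terms of its Hoffman constants.

A general solver also has to reach that neighborhood. For hyperplanes and convex sets, projections do so from any starting point \cite{Kaczmarz,Bregman}. We ask whether there is a large class of nonconvex equations on which a projection method works globally, at a rate that no conditioning can spoil. We show that square systems of complex analytic equations form such a class.

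\subsection{Prior Work}

Local convergence of nonconvex projection methods is known under transversality or related regularity conditions \cite{LLM,DIL,LTT,CHH}, and for some tangential intersections \cite{NR}. Analyses of the nonlinear Kaczmarz method typically assume a tangential cone condition on the region containing the iterates; see \cite{DWZ} for a recent example. Global guarantees are available for special models, such as phase retrieval with fresh random measurements \cite{TV}. We know of no earlier global rate for a projection method on arbitrary polynomial equations.

For complex polynomial systems, the principal global method is homotopy continuation. It finds a root in polynomial time on average \cite{BP,Lairez}. After a random perturbation of size $\sigma$, its expected cost is polynomial in $1/\sigma$ and the number of coefficients \cite{BC}. The closest result to ours is that of B\"urgisser, Cucker and Lairez \cite{BCL}, who rotate each hypersurface by an independent, uniformly random unitary matrix. Their bound is an average over the rotations, and depends on the degrees and on an averaged measure of curvature. Our bounds hold for every input and involve no such quantity. The two kinds of result are not directly comparable: those works count arithmetic operations or evaluations and certify an approximate root, whereas we count projections and bound a backward error. For transcendental systems, even the natural analogue of B\'ezout's bound on the number of roots fails \cite{CS}.

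Several of our ingredients have precedents. That complex structure excludes spurious local minima of a distance is the idea of Frankel's intersection theorem \cite{Frankel}. We use it through Oka's lemma \cite[Theorem 2.6.5]{Hormander}. Walks that gain norm while staying tangent to constraints appear in discrepancy theory \cite{LM} and in algorithms for random real polynomial systems \cite{MS}. Klartag \cite{Klartag} used a holomorphic martingale to study tubes around analytic sets. Sumi \cite{Sumi} used random complex relaxation parameters in Newton's method in one variable. Our new ingredient is Lemma \ref{Lem:Key}, an estimate for steps of finite length that is uniform over all hypersurfaces, however singular.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove that a tangential step of length $r$ with a random phase raises the expected fourth power of the distance to a complex hypersurface by only $\mathcal{O}(r^4)$.
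\item Adding this step to the SP gives a global method for square systems of entire equations, with a universal iteration bound.
\item For homogeneous polynomial systems with fewer equations than variables, we obtain the rate $22k^{-1/4}$ with no further hypothesis. A row-action variant uses $\mathcal{O}(n)$ memory and no matrix factorization.
\item We prove exponential lower bounds for real equations and for overdetermined complex equations.
\end{itemize}

\subsection{Paper Organization and Notations}

Section \ref{Sec:Problem} states the problem and Section \ref{Sec:Methods} the algorithms. The theorems are in Section \ref{Sec:Main} and their proofs in Section \ref{Sec:Proofs}. Appendix A gives examples of projections.

Vectors and matrices are bold, $(\cdot)^\Hh$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $\jmath$ is the imaginary unit. For a function $w$ on the complex plane, $\Delta w$ is its Laplacian and $\M[w]=\frac1{2\pi}\int_0^{2\pi}w(r\ph)\,d\theta$ is its circle mean.

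\section{Problem Formulation}\label{Sec:Problem}

Let $f_1,\dots,f_m$ be entire functions on $\C^n$ with nonempty zero sets
\[
\cS_i=\{\x\in\C^n\mid f_i(\x)=0\}.
\]
The sets may be singular or reducible. As in \cite{ZY}, the basic operation is the exact projection $\Pi_i(\x)$, a nearest point of $\cS_i$ to $\x$. Ties, here and in the algorithms, are broken by any fixed measurable rule. Write
\begin{equation}\label{Residual}
\be_i=\x-\Pi_i(\x),\qquad d_i(\x)=\|\be_i\|,\qquad
F(\x)=\frac1m\sum_{i=1}^m d_i(\x)^4,\qquad \rho(\x)=F(\x)^{1/4}.
\end{equation}
We call $\rho$ the \emph{residual}, and $\x$ an \emph{$\epsilon$-solution} if $\rho(\x)\le\epsilon$. Such a point is within $m^{1/4}\epsilon$ of every $\cS_i$. We consider two problems.
\begin{itemize}
\item \emph{Entire systems.} Here $m\le n$, and we seek an $\epsilon$-solution.
\item \emph{Homogeneous systems.} Here $m\le n-1$, the $f_i$ are homogeneous polynomials of positive degrees, and we seek an $\epsilon$-solution of unit norm. The case $m=n-1$ is a square system in projective space.
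\end{itemize}
In the second problem the sets are cones, so $d_i(t\x)=|t|d_i(\x)$ and $d_i(\x)\le\|\x\|$. The residual is then a backward error. A unit vector $\x$ solves $f_i(\pmb U_i\x)=0$ exactly for a unitary $\pmb U_i$ with $\|\pmb U_i-\pmb I\|\le\sqrt2\,d_i(\x)$, namely the rotation taking $\x$ to a nearest unit vector of $\cS_i$.

\section{Successive Projection Methods}\label{Sec:Methods}

Projections alone can be trapped. The equations $x_2=0$ and $x_2=1+x_1^2/4$ have the solutions $(\pm2\jmath,0)$. However, the two projections of $(0,t)$ are $(0,0)$ and $(0,1)$ for all $t\in[0,1]$, so no rule of \cite{ZY} ever leaves this segment. We therefore use two kinds of moves.

A \emph{projection step} follows either of two rules, which are reweighted and relaxed forms of rules in \cite{ZY}. Let $\bg=\frac1m\sum_i d_i^2\be_i$.
\begin{itemize}
\item Mean Projection (MP): $\displaystyle \x^+=\x+\sum_{i=1}^m\frac{d_i^2}{4m\rho^2}\,(\Pi_i(\x)-\x)=\x-\frac{\bg}{4\rho^2}$.
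\item Non-uniformly Random Projection (NRP): draw one index $i$ with probability proportional to $d_i^3$, and set $\displaystyle \x^+=\x+\frac{\|\bg\|^2}{4\rho^5d_i}\,(\Pi_i(\x)-\x)$.
\end{itemize}

A \emph{sidestep} is a move $\x^+=\x+r\ph\bv$, where $\bv$ is a unit vector for which
\begin{equation}\label{Defect}
D(\bv)=\frac1m\sum_{i=1}^m|\be_i^\Hh\bv|^2
\end{equation}
is small. If $\be_i\ne\pmb0$ and $\cS_i$ is smooth at $\Pi_i(\x)$, then $\{\bv\mid\be_i^\Hh\bv=0\}$ is its tangent space there.

Algorithm \ref{Algo:Entire} projects while the mean displacement $\bg$ is large, and sidesteps otherwise. Each iteration evaluates $m$ projections. Throughout the paper, $C_0=2\times10^5$.

\begin{algorithm}[ht]
\caption{SP with Sidesteps for Entire Systems}\label{Algo:Entire}
\begin{algorithmic}
\STATE \textbf{Initialization:} Choose $\x^0\in\C^n$, $\epsilon>0$ and $R\ge\rho(\x^0)$.
\FOR{$k=0,1,\dots$}
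\STATE \textbf{Stop} if $\rho(\x^k)\le\epsilon$ or $\|\x^k-\x^0\|\ge R$.
\STATE $\delta_k=\min_{j\le k}F(\x^j)/(100R^2)$
\IF{$\|\bg\|^2\ge\delta_kF(\x^k)/25$}
\STATE Obtain $\x^{k+1}$ from $\x^k$ by a projection step.
\ELSE
\STATE Let $\bv$ minimize $D$ over unit vectors, and draw $\theta$ uniformly from $[0,2\pi)$.
\STATE $\x^{k+1}=\x^k+\sqrt{\delta_k/(4C_0)}\;\ph\bv$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For homogeneous systems, sidesteps suffice. The tangent hyperplanes have a common point $\bv$ in projective space, and a sidestep is a step toward that point with a complex relaxation parameter. This gives Algorithm \ref{Algo:Homog}.

\begin{algorithm}[ht]
\caption{Tangential SP for Homogeneous Systems}\label{Algo:Homog}
\begin{algorithmic}
\STATE \textbf{Initialization:} Choose any $\x^0$ with $\|\x^0\|\le1$.
\FOR{$k=0,1,\dots$}
\STATE Choose a unit direction $\bv$ and a phase $\theta$ at $\x^k$.
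\STATE $\x^{k+1}=\x^k+\ph\bv$, \quad $\hat\x^{k+1}=\x^{k+1}/\|\x^{k+1}\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We consider two rules for the direction and two for the phase.
\begin{itemize}
\item Exact direction: $\bv$ is any unit vector with $D(\bv)=0$. One exists because $m<n$.
\item Kaczmarz direction with parameter $T$: draw $t$ uniformly from $\{0,\dots,T-1\}$. Starting from a standard complex Gaussian vector, perform $t$ successive projections
\[
\bv\leftarrow\bv-\frac{\be_i^\Hh\bv}{d_i^2}\,\be_i,
\]
each index being drawn independently with probability proportional to $d_i^2$, as in \cite{SV}. Then normalize. If all $d_i$ vanish, take any unit vector.
\item Random phase: $\theta$ is uniform on $[0,2\pi)$ and independent of the past.
\item Greedy phase: $\theta$ minimizes $F(\x^{k+1})-2C_0\|\x^{k+1}\|^2$.
\end{itemize}

\section{Main Results}\label{Sec:Main}

All implied constants below are absolute.

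\begin{thm}[Global Convergence for Entire Systems]\label{Thm:Entire}
Let $m\le n$. With either projection rule, Algorithm \ref{Algo:Entire} stops after $\mathcal{O}((R/\epsilon)^4)$ iterations in expectation. Its last iterate $\x$ satisfies $\|\x-\x^0\|\le2R$ and $\E[F(\x)]\le1.04\,F(\x^0)$. In particular, if
\begin{equation}\label{Shell}
\rho(\y)\ge2\rho(\x^0)\quad\text{whenever}\quad R\le\|\y-\x^0\|\le2R,
\end{equation}
then $\x$ is an $\epsilon$-solution with probability at least $0.9$.
\end{thm}

Some condition like \eqref{Shell} is needed, as parallel hyperplanes show. It says nothing about the inside of the ball. If $\rho(\y)\to\infty$ as $\|\y\|\to\infty$, it holds for every $\x^0$ and all large $R$. This covers every polynomial system with no solution at infinity, because a limiting direction of an unbounded sequence with bounded residual is a common zero of the leading forms. In projective space no condition remains.

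\begin{thm}[Universal Rate for Homogeneous Systems]\label{Thm:Greedy}
For every system of $m\le n-1$ homogeneous polynomials on $\C^n$, Algorithm \ref{Algo:Homog} with exact directions and greedy phases satisfies
\begin{equation}\label{Rate}
\rho(\hat\x^k)\le22\,k^{-1/4}\qquad\text{for all }k\ge1.
\end{equation}
Hence every accumulation point of $\{\hat\x^k\}$ is an exact solution. The same holds if the $k$th phase is optimized only over a uniform grid of $\mathcal{O}(k^3)$ angles.
\end{thm}

Random phases remove the search over angles.

\begin{thm}[Projection Complexity]\label{Thm:Random}
In the setting of Theorem \ref{Thm:Greedy}, let $K\ge16$. Run Algorithm \ref{Algo:Homog} with random phases until $\|\x^k\|\ge\sqrt K/4$ or $k=K$. Use exact directions, or Kaczmarz directions with $T=\lceil\sqrt K(1+\log n)\rceil$. With probability at least $1/2$, the last iterate satisfies $\rho(\hat\x^k)\le160K^{-1/4}$. Thus a unit $\epsilon$-solution, $0<\epsilon\le1$, is found with
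\begin{itemize}
\item $\mathcal{O}(m\epsilon^{-4})$ projections, using exact directions;
\item $\mathcal{O}(m\epsilon^{-4}+\epsilon^{-6}\log n)$ projections, $\mathcal{O}(n)$ further operations per projection and $\mathcal{O}(n)$ memory, using Kaczmarz directions.
\end{itemize}
\end{thm}

Success can be checked with $m$ projections, so repetition makes the failure probability exponentially small. Neither the field nor the number of equations can be changed.

\begin{thm}[Lower Bounds]\label{Thm:Lower}
Consider a randomized algorithm that accesses homogeneous equations of unrestricted degree only through at most $q$ projections. Suppose that, whenever a nonzero solution exists and however ties are broken, it returns a unit $\epsilon$-solution with probability at least $1/2$. Then $q\ge2^{\Omega(n)}$ in each of the following cases:
\begin{itemize}
\item[(a)] two real equations on $\mathbb{R}^n$, with $\epsilon=1/20$;
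\item[(b)] $n$ complex equations on $\C^n$, with $\epsilon=n^{-2}$.
\end{itemize}
\end{thm}

\begin{remark}
Our bounds count exact projections, and a projection onto a general hypersurface can be expensive. They control the residual; the distance to an exact solution still depends on conditioning. The constants are not optimized, and we do not know whether the exponent $4$ is optimal.
\end{remark}

\section{Proofs of Convergence}\label{Sec:Proofs}

\subsection{Distance to a Complex Hypersurface}

In this subsection $\cS$ is the nonempty zero set of one entire function $f$, with distance function $d$ and projection $\Pi$. We first recall a classical fact and its standard proof.

\begin{lem}[Oka's Lemma \cite{Hormander}]\label{Lem:Oka}
For all $\x,\bv\in\C^n$, the function $z\mapsto-\log d(\x+z\bv)$ is subharmonic on $\{z\in\C\mid\x+z\bv\notin\cS\}$.
\end{lem}

\begin{proof}
Take a closed disc in this set, and a polynomial $P$ with $d(\x+z\bv)\ge|\mathrm e^{-P(z)}|$ on its boundary. It suffices to prove the same inequality inside. Let $\|\pmb w\|<1$. For $0\le t\le1$, the function $z\mapsto f(\x+z\bv+t\mathrm e^{-P(z)}\pmb w)$ has no zero on the boundary. At $t=0$ it has none in the disc, so by the argument principle it has none at $t=1$. Since $\pmb w$ is arbitrary, the inequality follows.
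\end{proof}

Oka's lemma controls the mean of $\log d$ on a circle. We also need to control its fluctuation, although $d$ need not be differentiable. The next lemma shows that any large fluctuation is accompanied by a gain in the mean.

\begin{lem}[Convex Functions with Controlled Laplacian]\label{Lem:Planar}
On a neighborhood of the disc $|z|\le r$, let $h\ge0$ be convex and let $U$ be continuous and subharmonic. Suppose that $\Delta h\le4+2\Delta U$ in the sense of distributions, and put $\mu=\M[U]-U(0)\ge0$. Then
\[
\M[h]\le h(0)+r^2+2\mu,\qquad \M[(h-11r^2)_+]\le10h(0)+26\mu.
\]
\end{lem}

\begin{proof}
Mollification preserves the hypotheses, and the conclusions pass to uniform limits. We may thus assume that $h$ and $U$ are smooth. Green's formula reads
\begin{equation}\label{Green}
\M[w]-w(0)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^r s\log\frac rs\;\Delta w(s\ph)\,ds\,d\theta.
\end{equation}
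Applying it to $h$ and $U$ gives the first inequality.

Fix $\theta$ and let $H(s)=h(s\ph)$. By Taylor's formula,
\[
H(r)=H(r/3)+\frac{2r}3H'(r/3)+\int_{r/3}^r(r-s)H''(s)\,ds.
\]
By convexity, the first two terms sum to at most $2H(2r/3)-H(r/3)\le2H(2r/3)$. Since $h$ is nonnegative and subharmonic, the Poisson kernel gives $H(2r/3)\le5\M[h]$.

The Hessian of $h$ is positive semidefinite, so $H''\le\Delta h\le4+2\Delta U$. Moreover, $\int_{r/3}^r4(r-s)\,ds\le r^2$, and $r-s\le3s\log(r/s)$ for $r/3\le s\le r$. Using $\Delta U\ge0$, we obtain
\[
H(r)-11r^2\le10h(0)+20\mu+6\int_0^r s\log\frac rs\;\Delta U(s\ph)\,ds.
\]
The right side is nonnegative, and by \eqref{Green} its mean over $\theta$ is $10h(0)+26\mu$.
\end{proof}

\begin{lem}[Fourth-Order Inequality]\label{Lem:Key}
Let $\x\in\C^n$ and $\be=\x-\Pi(\x)$. For every unit vector $\bv$ and every $r>0$,
\begin{equation}\label{Key}
\frac1{2\pi}\int_0^{2\pi}d(\x+r\ph\bv)^4\,d\theta\le d(\x)^4+12r^2|\be^\Hh\bv|^2+(C_0-1)r^4.
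\end{equation}
\end{lem}

The point is that there is no term of order $r^2d(\x)^2$. For a real sphere, such a term is present even when $\bv$ is tangent.

\begin{proof}
If $d(\x)=0$, the left side is at most $r^4$. Otherwise rescale $\C^n$ so that $d(\x)=1$. Put
\[
a=\be^\Hh\bv,\qquad Q(z)=d(\x+z\bv)^2,\qquad h(z)=1+2\re(az)+|z|^2-Q(z).
\]
Then
\[
h(z)=\sup_{\y\in\cS}\left(\|\x+z\bv-\Pi(\x)\|^2-\|\x+z\bv-\y\|^2\right)
\]
is a supremum of real affine functions of $z$. Hence $h$ is convex, $h\ge0$ and $h(0)=0$.

Suppose first that $r\ge1/315$. Since $h\ge0$,
\[
\M[Q^2]\le(1+r^2)^2+2r^2|a|^2\le1+2r^2|a|^2+(1+2\cdot315^2)r^4,
\]
which implies \eqref{Key}.

Now let $r<1/315$. Since $d$ is $1$-Lipschitz, $0<Q<2$ on $|z|<0.4$. There $U=-\log Q$ is subharmonic by Lemma \ref{Lem:Oka}, and $U(0)=0$. The function $u\mapsto\mathrm e^{-u}+2u$ is convex and increasing for $u>-\log2$, so $Q+2U$ is subharmonic too. Therefore
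\[
\Delta h=4-\Delta Q\le4+2\Delta U,
\]
and Lemma \ref{Lem:Planar} applies with $\mu=\M[U]$. On $|z|=r$ we have $h\le(1+r)^2-(1-r)^2=4r$, and hence $h^2\le11r^2h+4r(h-11r^2)_+$. It follows that
\begin{equation}\label{hSquare}
\M[h^2]\le11r^2(r^2+2\mu)+104r\mu\le11r^4+105r\mu.
\end{equation}

On the same circle let $t=Q-1=2\re(az)+r^2-h$. Since $t\ge-1/2$, we have $-U=\log(1+t)\ge t-t^2$. Thus
\[
Q^2=1+2t+t^2\le1-2U+3t^2,\qquad t^2\le8(\re(az))^2+2r^4+2h^2.
\]
Taking means and using \eqref{hSquare} yields
\[
\M[Q^2]\le1+12r^2|a|^2+72r^4-(2-630r)\mu.
\]
Since $\mu\ge0$ and $630r<2$, this proves \eqref{Key}.
\end{proof}

Averaging \eqref{Key} over the equations, we find that a sidestep with uniform phase satisfies
\begin{equation}\label{Side}
\E_\theta[F(\x^+)]\le F(\x)+12r^2D(\bv)+(C_0-1)r^4,\qquad
\E_\theta\|\x^+-\y\|^2=\|\x-\y\|^2+r^2
\end{equation}
for every fixed $\y$.

\subsection{Proof of Theorem \ref{Thm:Entire}}

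The next lemma says that a projection step makes progress when $\bg$ is large, and a nearly tangent direction exists when $\bg$ is small.

\begin{lem}[Descent or Tangency]\label{Lem:Dichotomy}
Let $m\le n$ and $F=F(\x)>0$.
\begin{itemize}
\item[(i)] For either projection rule, the step $\bp=\x^+-\x$ has $\|\bp\|\le\rho/4$. There is a number $\alpha\ge\|\bg\|^2/(4F^2)$ such that $\E[\bp]=-\alpha\bg$ and $\E[F(\x^+)]\le F-2\alpha\|\bg\|^2$.
\item[(ii)] $\min_{\|\bv\|=1}D(\bv)\le\|\bg\|^2/F$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $M_j=\frac1m\sum_id_i^j$. Then $M_j\le\rho^j$ for $1\le j\le4$, and $\|\bg\|\le M_3\le\rho^3$. The two rules give
\[
\text{MP: }\ \|\bp\|=\frac{\|\bg\|}{4\rho^2},\quad\alpha=\frac1{4\rho^2};\qquad\quad
\text{NRP: }\ \|\bp\|=\frac{\|\bg\|^2}{4\rho^5},\quad\alpha=\frac{\|\bp\|}{M_3}.
\]
In both cases $\|\bp\|\le\rho/4$, $\alpha\ge\|\bg\|^2/(4\rho^8)$ and $8\rho^2\|\bp\|^2\le2\alpha\|\bg\|^2$. Expanding $d_i(\x+\bp)^4\le\|\be_i+\bp\|^4$ and averaging over $i$ gives
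\begin{align*}
F(\x+\bp)&\le F+4\re(\bg^\Hh\bp)+6\rho^2\|\bp\|^2+4\rho\|\bp\|^3+\|\bp\|^4\\
&\le F+4\re(\bg^\Hh\bp)+8\rho^2\|\bp\|^2.
\end{align*}
Taking expectations proves (i).

(ii) If $m<n$, the minimum is zero. If $m=n$, the matrix $\pmb A=[\be_1,\dots,\be_m]$ is square, so $\pmb A$ and $\pmb A^\Hh$ have the same least singular value. The vector $\pmb w=[d_1^2,\dots,d_m^2]^\top$ satisfies $\pmb A\pmb w=m\bg$ and $\|\pmb w\|^2=mF$. Hence $\min D=\sigma_{\min}^2(\pmb A)/m\le\|\bg\|^2/F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Entire}]
Before the algorithm stops, $\rho(\x^k)\le\rho(\x^0)+R\le2R$, since $\rho$ is $1$-Lipschitz. A projection step thus has length at most $R/2$. So does a sidestep, because $\delta_k\le R^2/100$. All iterates therefore lie within $2R$ of $\x^0$, and
\[
Y_k=F(\x^k)+\delta_k\left(4R^2-\|\x^k-\x^0\|^2\right)\ge F(\x^k).
\]
We claim that, until the algorithm stops,
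\begin{equation}\label{Drift}
\E[Y_{k+1}\mid\x^0,\dots,\x^k]\le Y_k-\frac{\delta_k^2}{16C_0}.
\end{equation}
Since $\delta_{k+1}\le\delta_k$, it suffices to prove this with $\delta=\delta_k$ held fixed. Write $F=F(\x^k)$, and note that $F\ge100R^2\delta$.

In a projection step, $\|\bg\|^2\ge\delta F/25\ge4\delta^2R^2$. By Lemma \ref{Lem:Dichotomy}(i), the expected change of $Y$ is at most
\[
-2\alpha\|\bg\|^2+2\delta R\alpha\|\bg\|\le-\alpha\|\bg\|^2\le-\frac{\|\bg\|^4}{4F^2}\le-\frac{\delta^2}{2500}.
\]
In a sidestep, $D(\bv)\le\delta/25$ by Lemma \ref{Lem:Dichotomy}(ii), and $r^2=\delta/(4C_0)$. By \eqref{Side}, the expected change is at most
\[
\frac{12}{25}\delta r^2+C_0r^4-\delta r^2\le-\frac{\delta r^2}4=-\frac{\delta^2}{16C_0}.
\]
This proves \eqref{Drift}.

For $l\ge1$ put $b_l=2^l\epsilon^4$. Let stage $l$ consist of the iterations performed while $\min_{j\le k}F(\x^j)\in(b_l/2,b_l]$. Every iteration belongs to some stage. At the start of stage $l$ the current point attains this minimum, so $Y_k\le1.04\,b_l$. During the stage, $\delta_k\ge b_l/(200R^2)$. Since $Y\ge0$, \eqref{Drift} and optional stopping bound the expected length of the stage by
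\[
1.04\,b_l\cdot16C_0\left(\frac{200R^2}{b_l}\right)^2=\mathcal{O}\left(\frac{R^4}{2^l\epsilon^4}\right).
\]
Summing over $l$ gives the iteration bound.

By Fatou's lemma, the last iterate satisfies $\E[F(\x)]\le Y_0=1.04\,F(\x^0)$. If it is not an $\epsilon$-solution, then $F(\x^0)>0$ and $R\le\|\x-\x^0\|\le2R$. Under \eqref{Shell} this implies $F(\x)\ge16F(\x^0)$, which has probability at most $1.04/16<0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Greedy}}

\begin{proof}
Let $\Phi(\x)=F(\x)-2C_0\|\x\|^2$. By \eqref{Side} with $r=1$ and $D(\bv)=0$, the mean of $\Phi(\x^k+\ph\bv)$ over $\theta$ is at most $\Phi(\x^k)-C_0-1$. Since $\|\x^k\|\le k+1$, this function of $\theta$ is Lipschitz with constant $\mathcal{O}((k+1)^3)$. The best phase, or the best phase on a suitable grid of that size, therefore gives
\[
\Phi(\x^{k+1})\le\Phi(\x^k)-C_0.
\]
Also $\Phi(\x^0)\le\|\x^0\|^4-2C_0\|\x^0\|^2\le0$. With $t=\|\x^k\|^2$, we conclude that $0\le F(\x^k)\le C_0(2t-k)$. In particular $t>0$ for $k\ge1$, and homogeneity gives
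\[
F(\hat\x^k)\le C_0\,\frac{2t-k}{t^2}\le\frac{C_0}k,
\]
where the last inequality is $(t-k)^2\ge0$. Finally, $C_0^{1/4}<22$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Random}}

\begin{lem}[Kaczmarz Directions]\label{Lem:Kaczmarz}
If $m<n$, the Kaczmarz direction at $\x$ satisfies
\[
\E[D(\bv)]\le\sqrt{F(\x)}\;\frac{1+\log n}T.
\]
\end{lem}

\begin{proof}
Assume $F(\x)>0$. Let $\bv^0,\dots,\bv^T$ be the unnormalized inner iterates, and let $i_t$ be the index used at step $t$. Fix a unit vector $\pmb u$ orthogonal to all $\be_i$. The projections preserve $\pmb u^\Hh\bv^t$, so $\|\bv^t\|\ge|\pmb u^\Hh\bv^0|>0$ almost surely.

With $c_t=|\be_{i_t}^\Hh\bv^t|^2/(d_{i_t}^2\|\bv^t\|^2)$, we have $\|\bv^{t+1}\|^2=(1-c_t)\|\bv^t\|^2$. Hence
\[
\sum_{t=0}^{T-1}\E[c_t]\le\E\left[\log\frac{\|\bv^0\|^2}{|\pmb u^\Hh\bv^0|^2}\right]\le\log n+1.
\]
Here we used Jensen's inequality for the numerator. The denominator is a standard exponential variable, whose expected logarithm is minus Euler's constant. By the sampling rule,
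\[
D\left(\bv^t/\|\bv^t\|\right)=\Big(\frac1m\sum_id_i^2\Big)\,\E[c_t\mid\bv^t]\le\sqrt{F(\x)}\;\E[c_t\mid\bv^t].
\]
Averaging over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Random}]
For either direction rule, $12\,\E[D(\bv)]\le12\sqrt{F/K}\le F/K+36$. Thus \eqref{Side} gives
\[
\E[F(\x^{k+1})\mid\x^0,\dots,\x^k]\le(1+1/K)F(\x^k)+C_0+36.
\]
This remains true if the sequence is frozen at its stopping time $\tau\le K$. Since $F(\x^0)\le1$,
\[
\E[F(\x^\tau)]\le\mathrm e\,(1+K(C_0+36))\le3C_0K.
\]
So $F(\x^\tau)\le12C_0K$ with probability at least $3/4$.

By \eqref{Side}, $\|\x^k\|^2-k$ is a martingale. Therefore
\[
\E[\tau]\le\E\|\x^\tau\|^2\le(\sqrt K/4+1)^2\le K/4.
\]
With probability at least $3/4$ we have $\tau<K$, and then $\|\x^\tau\|\ge\sqrt K/4$. Both events hold with probability at least $1/2$, in which case
\[
F(\hat\x^\tau)\le\frac{12C_0K}{(\sqrt K/4)^4}=\frac{3072\,C_0}K<\frac{160^4}K.
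\]
Take $K=\lceil(160/\epsilon)^4\rceil$. An exact direction uses $m$ projections. A Kaczmarz direction uses at most $m+T$, if we store only the numbers $d_i$ and recompute $\be_i$ when it is drawn. This gives the stated costs.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Lower}}

\begin{proof}
In each case we construct a reference instance and $J=2^{\Omega(n)}$ disjoint cones $\cC_s$. For a uniformly random index $s$, we enlarge one set of the reference instance so that the system becomes solvable. Ties are broken in favor of the reference answer. The construction has two properties.
\begin{itemize}
\item[(P1)] Every unit $\epsilon$-solution lies in $\cC_s$.
\item[(P2)] Given $s$, any fixed query outside $\cC_s$ receives the reference answer, except with probability at most $1/(10q)$.
\end{itemize}
Fix the random choices of the algorithm and run it on the reference instance. Its queries and output meet at most $q+1$ cones. By (P1) and (P2), it succeeds on the enlarged instance with probability at most $(q+1)/J+1/10$. Hence $q+1\ge0.4J$. By homogeneity, it suffices to check (P2) for unit queries.

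(a) Let $\beta=\pi/18$. A volume argument gives $2^{\Omega(n)}$ lines through the origin with pairwise angles at least $6\beta$. Let $\mathcal K_j(\gamma)$ be the quadric cone of points making angle $\gamma$ with line $j$, including the origin. Let $\cC_j$ consist of the nonzero points making an angle less than $3\beta$ with that line. The reference sets are
\[
\cS_1=\bigcup_j\mathcal K_j(\beta),\qquad\cS_2=\bigcup_j\mathcal K_j(2\beta),
\]
and we enlarge $\cS_2$ by $\mathcal K_s(\beta)$.

A segment from a point outside $\cC_s$ to $\mathcal K_s(\beta)$ meets $\mathcal K_s(2\beta)$, which gives (P2). Nonzero points of the two reference sets make angles of at least $\beta$. A unit vector outside $\cC_s$ thus has $\rho\ge2^{-1/4}\sin(\beta/2)>1/20$, which gives (P1).

(b) Write $\x=(y_1,\dots,y_N,t)$ with $N=n-1$, and let $b=1/(4N)$. Put $\cS_i=\{y_i^2=t^2\}$ for $i\le N$, and
\[
\cC_s=\{\x\mid|y_i-s_it|<b|t|\text{ for all }i\},\qquad s\in\{\pm1\}^N.
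\]
Unit vectors in these cones have $|t|\ge1/(2\sqrt n)$.

For a small $\eta>0$, choose a finite set $\Lambda\subset\{c\in\C\mid|c-1|\ge b,\ |c+1|\ge b\}$ with the following property. Every unit vector $(y,t)\in\C^2$ with $|y-t|\ge b|t|$ and $|y+t|\ge b|t|$ is within $\eta$ of a line $y=ct$ with $c\in\Lambda$. Such a set exists by compactness. The reference set $\cS_n$ is
\[
\mathcal W=\bigcup_{i\le N}\bigcup_{c\in\Lambda}\{y_i=ct\}.
\]
A unit vector outside all the cones is within $\eta$ of $\mathcal W$. A unit vector inside a cone is within $b|t|+2\eta$ of $\mathcal W$, as one sees by moving $y_1$ to the boundary.

We enlarge $\mathcal W$ by the hyperplane $\mathcal H=\{L=0\}$, where
\[
L(\x)=\sum_{i=1}^N\omega_i(s_iy_i-t)
\]
and the $\omega_i$ are independent and uniform on $[1,2]$. Then $(s,1)$ solves the system, and the linear form $L$ has norm at most $3N$. On $\cC_{s'}$ with $s'\ne s$, we have $|L(\x)|\ge(2-2Nb)|t|=\frac32|t|$. Hence
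\begin{equation}\label{Far}
\operatorname{dist}(\x,\mathcal H)\ge2b|t|\qquad\text{on }\cC_{s'}.
\end{equation}
For small $\eta$, queries in these cones therefore receive the reference answer.

On the compact set of unit vectors outside $\cC_s$, the quantity $\max_i|s_iy_i-t|$ is at least some $c_n>0$. Conditioning on all weights but one shows that such a vector is within $\eta$ of $\mathcal H$ with probability at most $6N\eta/c_n$. Choosing $\eta$ small proves (P2).

Finally, let $\x$ be a unit $\epsilon$-solution and let $n$ be large. All its distances are at most $\epsilon'=n^{-7/4}$, so there is a sign vector $s'$ with $|y_i-s_i't|\le\sqrt2\epsilon'$ for all $i$. It follows that $|t|\ge1/(2\sqrt n)$ and $\epsilon'=o(b|t|)$, and thus $\x\in\cC_{s'}$. For $c\in\Lambda$ we have $|s_i'-c|/\sqrt{1+|c|^2}\ge b/3$, so
\[
\operatorname{dist}(\x,\mathcal W)\ge b|t|/3-\sqrt2\epsilon'>\epsilon'.
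\]
Hence $\x$ is within $\epsilon'$ of $\mathcal H$, and \eqref{Far} forces $s'=s$. This proves (P1).
\end{proof}

\section*{A\quad Projection Onto Complex Hypersurfaces}

The cost of a projection need not grow with the number of monomials.
\begin{itemize}
\item For $f(\x)=\varphi(\pmb a^\Hh\x)$ with $\varphi$ entire, let $c$ be a zero of $\varphi$ nearest to $\pmb a^\Hh\x$. Then $\Pi(\x)=\x+(c-\pmb a^\Hh\x)\pmb a/\|\pmb a\|^2$.
\item For $\det\pmb X=0$, where $\pmb X$ is a square array of distinct unknowns, the projection sets the least singular value of $\pmb X$ to zero.
\item For a product of equations, the projection is the nearest of the projections onto the zero sets of the factors.
\item For an equation that involves only a few unknowns, the projection is a minimization over those unknowns alone.
\end{itemize}

\end{document}
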